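\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Initialization Noise Sets the Learning Curve of Chain-of-Thought State Tracking in a Solvable Transformer Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-thought state tracking needs attention to retrieve an action and an MLP to apply it, and the two must be learned together.
Forner et al.\ introduced a one-block transformer for this task and described its training with a mean-field closure.
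We solve its population gradient flow rigorously as the numbers of states, actions and steps grow together.
The mean-field loss omits a leading term: the initial MLP weights are noise that diffuse attention averages away, so they penalize focusing.
We assume zero initial queries, a RoPE head dimension at least proportional to the chain length $L$, and MLP weights drawn from a class that includes Gaussian and uniform laws.
Until attention saturates, the attention mass $A$ and teacher overlap $R$ then satisfy $R=\Lambda'(A)$, where $\Lambda$ is the cumulant generating function of one initial weight.
This determines the transition in closed form.
At fixed size ratios it follows a plateau of length $v\ln L+O(1)$, where $v$ is the initialization variance.
From a uniform start, no loss-decreasing rule for positional attention is faster by more than a bounded time.
A weaker lower bound holds for the original random queries and shows that the closure fails in the thermodynamic limit.
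\end{abstract}

\section{Introduction}

Transformers often acquire a skill abruptly, after a long period with little visible progress.
Experiments link these transitions to the formation of sparse attention patterns \cite{gopalani,baherwani}.
Such a pattern is useful only if the next layer can process what it retrieves, and that layer receives a strong learning signal only once the pattern exists.
Which module limits the speed of learning, and what fixes the time and shape of the transition?

Forner, K\"uhn, Thamm and Rosenow \cite{forner} built a model for these questions.
A softmax head with rotary positional encoding (RoPE) retrieves a permutation from the prompt, and an MLP-style logic module applies it to the current state.
They obtained three differential equations by replacing the logits with their means and closing the attention equation with an empirically chosen factor.
The equations match their simulations at chain length $10$.

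In this work we analyze the gradient flow without either approximation, in the thermodynamic limit that they propose.
The outcome is governed by the logit fluctuations that the mean-field loss discards.
Attention of mass $A$ on one token passes that token's random initial weights to the output, at a cost $\Lambda(A)$ in cross-entropy.
Attention moves fast, but it sharpens only as far as the learned signal pays for this cost.
The signal, in turn, grows at a rate equal to $A$.

\paragraph{Main results and contributions.}
All results concern population gradient flow with comparable numbers of states, actions and steps. The assumptions are listed in Section~\ref{sec:assume}.
(1) We prove a speed limit for every loss-decreasing update of input-independent attention. It shows that the closed equations of \cite{forner} fail in the limit, under the query initialization used there.
(2) For RoPE attention with zero initial queries, we derive the exact learning curve. Its shape depends only on the law of one initial MLP weight.
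(3) In the same setting we locate the transition. At fixed size ratios it attains the speed limit up to a bounded time. For longer chains it has an additional random delay with an explicit power-law tail.
(4) For uniformly distributed initial weights, we obtain the next-token accuracy. If the RoPE frequencies are also multiples of $2\pi/L$, we obtain the exact threshold for error-free rollouts.

\section{Related work}

\paragraph{Reduced models of abrupt learning.}
Zucchet et al.\ \cite{zucchet} study sparse attention in linear regression with free attention scores.
They reduce training to two variables that start at zero and estimate the plateau by linearization.
Nguyen and Reddy \cite{nguyen} study a two-parameter model of in-context learning.
The Gaussian integral in Theorem~\ref{thm:time}(ii), and the idea that random initialization makes the delay long-tailed, appear heuristically in their work.
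Neither reduction contains the cost $\Lambda(A)$, which drives our other results.

\paragraph{Rigorous and high-dimensional analyses.}
Convergence has been proved for sparse token selection \cite{wang}, for word co-occurrence with jointly trained attention and MLP \cite{yang}, and for chain-of-thought state tracking with staged training \cite{huang}.
Recent statistical-physics work treats head specialization \cite{sagitova}, online SGD in attention-indexed models \cite{xu}, and Bayesian transitions of copy heads \cite{lavie}.
Here we determine the limiting trajectory itself when queries, keys and a randomly initialized readout are trained together under cross-entropy, with diverging context length.

\paragraph{Tools from earlier work.}
The model and order parameters are those of \cite{forner}.
Zero query initialization is recommended in \cite{mup}.
We use the balance law for factorized gradient flows \cite{du}.
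Eliminating a fast layer is a familiar idea \cite{marion}; here the separation of time scales arises with equal learning rates and has to be proved.

\section{Problem and network setup}

\subsection{Task and network}

Fix permutations $\sigma_1,\dots,\sigma_d$ of $[N]$, with permutation matrices $M^\star_g$ and mean $\bar M^\star=d^{-1}\sum_gM_g^\star$.
A prompt consists of independent uniform actions $g_1,\dots,g_L\in[d]$ and an independent uniform state $s_0$.
The targets are $s_i=\sigma_{g_i}(s_{i-1})$.

The head has query and key vectors $q,k\in\mathbb R^{d_h}$, made of planar blocks $q_n,k_n$.
The RoPE matrix $\Omega(\delta)$ rotates block $n$ by the angle $\omega_n\delta$.
The logic module consists of matrices $M_1,\dots,M_d\in\mathbb R^{N\times N}$.
At step $i\in[L]$, with current state $s$, the attention row $\pi_i$ and the output logits $z$ are given by
\[
l(\delta)=\frac{q^\top\Omega(\delta-L)k}{\sqrt{d_h}},\qquad
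\pi_{ij}=\frac{e^{l(j-i)}}{\sum_{j'=1}^Le^{l(j'-i)}},\qquad
z=\sum_{j=1}^L\pi_{ij}M_{g_j}e_s .
\]
The offsets satisfy $|\delta|<L$, and the correct action sits at $\delta=0$.

\subsection{Training objective}

The loss $\cL$ is the teacher-forced cross-entropy, averaged over steps and prompts.
Since the actions are permutations, each $s_{i-1}$ is uniform and independent of $(g_1,\dots,g_L)$.
All parameters $\theta=(q,k,M)$ follow
\[
\dot\theta=-P\,\nabla\cL,\qquad P:=dN .
\]
The dot refers to the training time $\alpha$ of \cite{forner}, with the learning rate absorbed.

\subsection{Thermodynamic limit and initialization}\label{sec:assume}

\paragraph{(H1) Sizes and teacher.}
We let $N\to\infty$ with $d,L=N^{1+o(1)}$ and with $\ell:=L/\sqrt P$ bounded away from zero.
All entries of $\bar M^\star$ are at most $N^{-1/2}$.
This includes all fixed size ratios.
Uniformly random permutations satisfy the condition on $\bar M^\star$ with high probability, and addition modulo $N$ satisfies it too.

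\paragraph{(H2) Logic module.}
The entries of the $M_g(0)$ are independent of each other, of the teacher and of the initial keys.
They have a fixed centered sub-Gaussian law $\nu$ with variance $v>0$.
We put
\[
\Lambda(a):=\ln\int e^{am}\,\nu(\dd m)
\]
and assume that $\Lambda'$ is concave on $[0,1]$.
Centered Gaussian, uniform and random-sign laws qualify.

\paragraph{(H3) Attention head.}
We have $q(0)=0$ and $d_h\ge cL$, and $\sigma_K^2:=|k(0)|^2/d_h$ has a positive finite limit.
For some fixed $\gamma\in(0,1)$, the kernel $\kappa(\delta):=\sum_n|k_n(0)|^2\cos(\omega_n\delta)/|k(0)|^2$ satisfies
\begin{equation}\label{eq:kernel}
\bigl\|(\kappa(\delta-\delta'))_{|\delta|,|\delta'|<L}\bigr\|_{\rm op}\le C,\qquad
\max_{0<|\delta|<L}|\kappa(\delta)|\le\gamma,\qquad
\max_{L/4<|\delta|<L}|\kappa(\delta)|\le \frac{C}{\ln N}.
\end{equation}
Appendix~\ref{app:rope} verifies \eqref{eq:kernel}, with high probability, for i.i.d.\ bounded keys and the usual power-law frequencies, for any fixed base and any $c>0$.
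It also covers linearly spaced frequencies.
The zero query differs from \cite{forner}, where $q(0)$ is random.

\section{Macroscopic order parameters and their exact dynamics}

\subsection{Order parameters}

Write $\langle\cdot\rangle$ for the average over steps $i$, and $a_i=\pi_{ii}$.
The order parameters of \cite{forner} are
\[
A=\langle a_i\rangle,\qquad
R=\frac1P\sum_g\Tr[M_g^{\star\top}M_g],\qquad
S=\frac1{P(d-1)}\sum_{g\ne g'}\Tr[M_g^{\star\top}M_{g'}].
\]
With $\bar\pi$ the uniform row and $|\cdot|$ the Euclidean norm, we also use
\[
D=(1-1/d)(R-S),\qquad U=\langle|\pi_i-\bar\pi|^2\rangle,\qquad \rho(\alpha)=\int_0^\alpha A .
\]

\subsection{Effective loss}

For a row $\pi$, let $G(\pi)=\EE\ln\sum_re^{z_r}$, a symmetric function of its coordinates.
The mean correct logit at step $i$ is $a_iR+(1-a_i)(R-D)$. Hence, exactly,
\begin{equation}\label{eq:split}
\cL=E+G(\bar\pi)-R+D,\qquad E:=-AD+\langle G(\pi_i)\rangle-G(\bar\pi).
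\end{equation}
Only $E$ depends on attention.
Put $\eps=N^{-1/3}$ and $T=(\ell+1)\ln^2N$, and write $\tO(y)$ for a quantity bounded in absolute value by $N^{o(1)}y$.

\begin{proposition}\label{prop}
Assume (H1) and (H2), and fix $C_0$.
With probability tending to one, the following hold along every continuous path of attention rows, as long as $\alpha\le T$ and $\rho\le C_0$.
\begin{itemize}
\item[(a)] $M_g=M_g(0)+\rho M_g^\star+O(\eps)$ entrywise.
\item[(b)] $\partial_jG(\pi)-\partial_{j'}G(\pi)=(1+O(\eps))(\Lambda'(\pi_j)-\Lambda'(\pi_{j'}))$ for every probability vector $\pi$.
\item[(c)] $|\dot G(\pi)-\dot G(\bar\pi)|\le\eps|\pi-\bar\pi|^2$, where $\dot G$ is the time derivative at fixed $\pi$.
\item[(d)] $\dot D=(1+O(\eps))A+\tO((U+1/L)/N)$.
\end{itemize}
\end{proposition}

Attention therefore sees the energy $-AD+\langle\sum_j\Lambda(\pi_{ij})\rangle$, up to small errors and an additive constant.
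The second term is absent when logits are replaced by their means.

\subsection{Training dynamics}

Let $I:=-\sum_{ij}\dot\pi_{ij}\,\partial\cL/\partial\pi_{ij}$ be the rate at which attention updates reduce the loss.
The first theorem needs only $I\ge0$.
It allows any parametrization of input-independent attention and any attention learning rate.

\begin{theorem}[Speed limit]\label{thm:speed}
Assume (H1) and (H2).
Let $M$ follow gradient flow, and let the input-independent rows $\pi_i$ follow any $C^1$ path with $I\ge0$.
Then, for all $\alpha\ge0$,
\[
A(\alpha)\le C\,V_0\,e^{\alpha/v},\qquad V_0:=1/L+|D(0)|+\sqrt{U(0)},
\]
where $C$ is bounded in probability and does not depend on the path.
\end{theorem}

At fixed size ratios, a uniform start has $V_0=O_{\mathbb P}(1/L)$.
Reaching any fixed $A>0$ then takes time at least $v\ln L-O_{\mathbb P}(1)$.

In \cite{forner}, queries and keys have independent bounded centered entries.
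Hoeffding's inequality gives $\max_\delta|l(\delta)|=O(\sqrt{\ln N})$ with high probability, so $U(0)=\tO(1/L)$.
The time to reach a fixed $A>0$ is then at least $(v/2-o(1))\ln L$.
By contrast, the closed equations of \cite{forner} reduce, up to factors tending to one, to $\dot A=c_\omega LA(1-A)D$ and $\dot D=A$, with $c_\omega$ of order one.
Their solution satisfies $1-A=(1-1/L)e^{-c_\omega LD^2/2}$, so $A$ jumps to one at the bounded time $\pi/\sqrt{2c_\omega}+o(1)$.
The closure thus fails in the limit.
This does not conflict with its accuracy at $L=10$, where $\ln L$ is small.

To describe the true limit, define $A_\infty(\tau)$ and $R_\infty(\tau)$ by
\begin{equation}\label{eq:curve}
\begin{aligned}
&\int_{A_\infty}^1\frac{\Lambda''(a)}{a}\,\dd a=-\tau,&& R_\infty=\Lambda'(A_\infty)&&\text{for }\tau<0,\\
&A_\infty=1,&& R_\infty=\Lambda'(1)+\tau&&\text{for }\tau\ge0.
\end{aligned}
\end{equation}
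Let $\alpha_*$ be the first time at which $R=\Lambda'(1)$.

\begin{theorem}[Learning curve]\label{thm:curve}
Assume (H1)--(H3) and fix $\tau_0>0$.
Then $\alpha_*$ is finite with probability tending to one.
With $\tau=\alpha-\alpha_*$, the four quantities
\[
A-A_\infty(\tau),\qquad R-R_\infty(\tau),\qquad S,\qquad
\cL-\ln N-\Lambda(A_\infty(\tau))+A_\infty(\tau)R_\infty(\tau)
\]
tend to zero in probability, uniformly over $0\le\alpha\le\alpha_*+\tau_0$.
\end{theorem}

\begin{theorem}[Transition time]\label{thm:time}
Assume (H1)--(H3).
\begin{itemize}
\item[(i)] If $\ell$ is bounded, then $\alpha_*=v\ln L+O_{\mathbb P}(1)$.
\item[(ii)] If $\ell\to\infty$, then $(\alpha_*-v\ln L)/\ell$ converges in distribution to
\[
\mathcal T(Z):=\int_Z^\infty e^{-\sigma_K^2(y^2-Z^2)/2}\,\dd y,\qquad Z\sim\mathcal N(0,v),
\]
where $\sigma_K^2$ takes its limiting value.
\end{itemize}
\end{theorem}

\paragraph{Interpretation.}
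For Gaussian weights, $A_\infty=\min\{e^{\tau/v},1\}$.
For weights uniform on $[-1,1]$, the overlap before saturation is the Langevin function $R=\coth A-1/A$.
The teacher, the RoPE frequencies, the head dimension and the size ratios all drop out of \eqref{eq:curve}.

On the macroscopic scale neither module starts first, since $A$ and $R$ leave zero together.
Attention finishes first, at the finite overlap $\Lambda'(1)$, which can be made arbitrarily small by scaling down $\nu$.

The delay in (ii) comes from the random initial overlap $D(0)$.
If it is negative, attention first moves away from the correct action.
As $z\to-\infty$, we have $\mathcal T(z)\sim\sqrt{2\pi}\,\sigma_K^{-1}e^{\sigma_K^2z^2/2}$, and therefore
\[
\mathbb P(\mathcal T(Z)>t)=t^{-1/(v\sigma_K^2)+o(1)}\qquad(t\to\infty).
\]
In this regime the shape of the transition is self-averaging, while its position is not.

\section{Next-token and rollout accuracy}

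We use greedy decoding and call a rollout error-free if all $L$ generated states are correct.

\begin{corollary}\label{cor}
Assume (H1)--(H3), with $\nu$ uniform on $[-1,1]$.
Consider the model at time $\alpha_*+\tau$ for fixed $\tau$. The following hold in probability.
\begin{itemize}
\item[(i)] The teacher-forced next-token accuracy tends to $\min\{R_\infty(\tau)/2,1\}$.
\item[(ii)] If $R_\infty(\tau)<2$, the fraction of error-free rollouts tends to zero.
\item[(iii)] If $R_\infty(\tau)>2$, then for every fixed $\eta>0$, all steps $i\in[\eta L,(1-\eta)L]$ apply the correct permutation on every input. If every $\omega_n$ is a multiple of $2\pi/L$, then every rollout is error-free.
\end{itemize}
\end{corollary}

The threshold lies at $\tau=3-\coth1\approx1.69$, where the learned signal first exceeds the full range of the initial weights.
By Theorem~\ref{thm:curve}, the cross-entropy there is still $\ln N-O(1)$.

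\section{Discussion}

\paragraph{Summary.}
In this model, the untrained part of the MLP makes focused attention costly.
Under (H1)--(H3), attention follows the optimum set by that cost, and the resulting learning curve is explicit.
At fixed size ratios the plateau is the initialization variance times $\ln L$, up to a bounded term, and faster descent on the attention weights cannot remove it.
Interventions that impose the correct pattern \cite{gopalani,baherwani} are not ruled out, since they raise $V_0$ or need not satisfy $I\ge0$.

\paragraph{Limitations.}
We treat population gradient flow, positional attention and the specialized logic module of \cite{forner}.
Finite samples, adaptive optimizers for the MLP and general nonlinear MLPs are not covered, and we report no simulations.
For random initial queries we prove only the speed limit.
For power-law frequencies, our estimates do not exclude errors in the first or last $o(L)$ steps of a rollout.

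\appendix

\section{Derivation of the effective loss}

\paragraph{Conventions.}
We have
\begin{equation}\label{eq:Dform}
D=\frac1P\sum_{g,s}\bigl((M_g^\star-\bar M^\star)e_s\bigr)^\top M_ge_s .
\end{equation}
Thus $Z_N:=\sqrt P\,D(0)$ is a weighted sum of the initial entries.
The weights are at most $P^{-1/2}$ in absolute value, and their squares sum to $1-O(N^{-1/2})$.
By Lindeberg's theorem, $Z_N$ converges in distribution to $\mathcal N(0,v)$.
Also $R(0)\to0$ in probability, since its variance is $v/P$.

We work on the event $|Z_N|\le K_0$, with $K_0$ arbitrary but fixed, and take $N$ large.
Constants $c,C$ may depend on $K_0$, $C_0$ and the constants in (H1)--(H3).
On $[0,1]$, $\Lambda$ is smooth and $\Lambda''\ge c$, so
\[
b(x,y):=\Lambda(x)-\Lambda(y)-\Lambda'(y)(x-y)\asymp(x-y)^2 .
\]

\subsection{Proof of Proposition~\ref{prop}}

\paragraph{The initialization event.}
With high probability all initial entries are bounded by $b_N=(\ln N)^{2/3}$. Note that $e^{Cb_N}=N^{o(1)}$.
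We claim that also, with high probability,
\begin{equation}\label{eq:cut}
\frac1d\sum_g\Bigl|\frac1N\sum_rw_r\Bigl(f([M_g(0)]_{rs})-\int f\,\dd\nu\Bigr)\Bigr|=\tO(N^{-1/2})
\end{equation}
for all $s$, all $w\in[-1,1]^N$, and all $f(m)=m^pe^{xm}$ with $p\in\{0,1,2\}$ and $x\in[0,1]$.

For fixed $s$ and $f$, the supremum over $w$ is a maximum over $2^{d+N}$ sign patterns of averages of $dN$ independent terms.
Truncating the entries at $b_N$ shifts their means by less than any power of $1/N$.
Hoeffding's inequality bounds the maximum by $\tO(\sqrt{(d+N)/dN})$, except with probability $e^{-(d+N)}$.
A union bound over $s$, $p$ and a grid of mesh $1/N$ in $x$ proves the claim, because the expression is $\tO(1)$-Lipschitz in $x$.
The rest of the proof is deterministic.

\paragraph{Part (a).}
Differentiating the loss gives
\begin{equation}\label{eq:Mflow}
\dot M_ge_s=A\,M_g^\star e_s+(1-A)\bar M^\star e_s-p_{g,s},\qquad
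p_{g,s}:=\Bigl\langle\sum_j\pi_{ij}\,\EE[\mathrm{softmax}(z)\mid g_j=g,\,s]\Bigr\rangle .
\end{equation}
Here $p_{g,s}$ is a probability vector, so $\|\dot M_ge_s\|_1\le2$.
While the entries of $M$ are bounded by $2b_N$, every softmax probability is $\tO(1/N)$.
Integrating \eqref{eq:Mflow} then gives (a), with error $\tO(TN^{-1/2})$.
In turn, (a) keeps the entries strictly below $2b_N$, so the bound persists.

\paragraph{Part (b).}
Vary $(\pi_j,\pi_{j'})=(x,y)$ with $x+y$ fixed.
The second derivative of $G$ along $e_j-e_{j'}$ is $\EE\Var_p(Y)$, where
\[
Y=(M_{g_j}-M_{g_{j'}})e_s,\qquad p_r\propto w_r\exp\bigl(x[M_{g_j}]_{rs}+y[M_{g_{j'}}]_{rs}\bigr).
\]
The weights $w_r$ depend only on $s$ and the other actions, and $w_r^{\pm1}=\tO(1)$.
The variance is a rational function of the three averages $N^{-1}\sum_rw_rY_r^t\exp(\cdots)$, $t=0,1,2$. Its denominators are at least $N^{-o(1)}$.

Replacing the two columns by their initial values changes these averages by $\tO(1/N)$, since each column has moved at most $2T$ in $\ell^1$.
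Expand $Y_r^t$ and apply \eqref{eq:cut} twice, first in $g_j$ with $g_{j'}$ fixed, and then in $g_{j'}$.
Each average becomes $N^{-1}\sum_rw_r$ times its expectation for two independent $\nu$-variables, with mean absolute error $\tO(N^{-1/2})$.
Hence
\[
\EE\Var_p(Y)=\Lambda''(x)+\Lambda''(y)+\tO(N^{-1/2}).
\]
By symmetry the first derivative vanishes at $x=y$. Integrating from that point proves (b).

\paragraph{Part (c).}
The time derivative of $\Var_p(Y)$ is $2\Cov_p(Y,\dot Y)+\Cov_p((Y-\EE_pY)^2,\dot z)$.
This is $\tO(1/N)$, because $\|\dot Y\|_1+\|\dot z\|_1\le6$ and $p_r=\tO(1/N)$.
As in (b), it follows that $|\partial_j\dot G-\partial_{j'}\dot G|\le\tO(1/N)|\pi_j-\pi_{j'}|$.
Integrate from $\bar\pi$ to $\pi$, using
\begin{equation}\label{eq:pair}
\sum_j\xi_j\phi_j=\frac1{2L}\sum_{j,j'}(\xi_j-\xi_{j'})(\phi_j-\phi_{j'})\qquad\text{when }\sum_j\xi_j=0 .
\end{equation}

\paragraph{Part (d).}
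Insert \eqref{eq:Mflow} into \eqref{eq:Dform}. Terms independent of $g$ cancel.
The first term contributes $A(1-O(N^{-1/2}))$.
Changing the action $g_j$ changes $z$ by $\tO(\pi_{ij})$ entrywise, and hence each softmax probability by $\tO(\pi_{ij}/N)$.
So $\|p_{g,s}-p_{g',s}\|_\infty=\tO(\langle|\pi_i|^2\rangle/N)$.
Since $\langle|\pi_i|^2\rangle=U+1/L$, this proves (d). \qed

\subsection{Energy and forces}

Integrating (b) with \eqref{eq:pair}, and differentiating $E$ with (c), gives
\begin{equation}\label{eq:E}
E=-AD+(1+O(\eps))\Bigl\langle\sum_jb(\pi_{ij},1/L)\Bigr\rangle,\qquad
\dot E=-I-A\dot D+O(\eps U).
\end{equation}

Let $F_i(\zeta)$ be the derivative of the loss at step $i$ when the attention logits of that row move along $\zeta\in\mathbb R^L$.
It equals $\Cov_{\pi_i}(\zeta,\nabla G(\pi_i)-De_i)$, and is unchanged by adding a constant to $\zeta$.
With $\xi=\pi_i-\bar\pi$ and $\Lambda'$ applied entrywise,
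\begin{equation}\label{eq:force}
F_i(\zeta)=\Cov_{\pi_i}\bigl(\zeta,\Lambda'(\pi_i)-De_i\bigr)+O\bigl(\eps|\zeta|(|\xi|^2+|\xi|/L)\bigr).
\end{equation}
Indeed, by (b) the error is at most $C\eps\sum_{j,j'}\pi_{ij}\pi_{ij'}|\zeta_j|(|\xi_j|+|\xi_{j'}|)$.
Cauchy--Schwarz gives \eqref{eq:force}, using $\pi_{ij}\le|\xi_j|+1/L$ and $|\pi_i|^2=|\xi|^2+1/L\le1$.

\begin{lemma}\label{lem}
Suppose $I\ge0$ and put $V=V_0+\rho/v$. In the range of Proposition~\ref{prop},
\[
A^2+U+|E|+\int_0^\alpha I\le CV^2,\qquad |D-D(0)-\rho|\le C\eps V .
\]
\end{lemma}

\begin{proof}
Let $\bar U\le1$ be the running maximum of $U$.
By (d), $|D-D(0)-\rho|\le C\eps\rho+\eps(\bar U+1/L)$.
Since $A\le1/L+\sqrt U$, (d) also gives $-A\dot D\le\eps(U+L^{-2})$.
As $\eps T\to0$, \eqref{eq:E} yields
\[
cU-(V_0+\sqrt U)|D|\le E\le CV_0^2+o(1)\bar U-\int_0^\alpha I .
\]
Since $V$ is nondecreasing, $\bar U\le CV_0^2+C(V_0+\sqrt{\bar U})V$.
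Hence $\bar U\le CV^2$, and the other bounds follow.
\end{proof}

\section{Proof of the speed limit}

The claim is trivial once $V_0e^{\alpha/v}\ge1$, so we may assume $V_0<1$ and $\alpha\le v\ln L\le T$.
Since $A\le\min\{1,CV\}$, it suffices to prove $V\le CV_0e^{\alpha/v}$ while $V\le1$.

Put $w=A/V$ and $\hat E=E/(vV^2)$. Both are bounded by Lemma~\ref{lem}.
Jensen's inequality gives $\langle\sum_jb(\pi_{ij},1/L)\rangle\ge b(A,1/L)$, and Lemma~\ref{lem} gives $D=vV+O(V_0+\eps V)$.
So \eqref{eq:E} and (d) imply
\[
\hat E\ge \tfrac12w^2-w-C(V_0/V+V+\eps),\qquad \dot E\le-A^2+C\eps V^2 .
\]
Using $\dot V=A/v$, we obtain
\[
v\frac{\dd}{\dd\alpha}(\ln V+\hat E)=w+\frac{\dot E}{V^2}-2w\hat E
\le w+w^2-w^3+Cw(V_0/V+V+\eps)+C\eps .
\]
Now $w+w^2-w^3=1-(1-w)^2(1+w)\le1$.
The other terms have a bounded integral, because $w\,\dd\alpha=v\,\dd V/V$ and $V_0\ge1/L$.
Hence $\ln V\le\ln V_0+\alpha/v+C$, which proves Theorem~\ref{thm:speed}. \qed

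\section{Early training regime}\label{app:early}

From here on we assume (H3). Then $I=P|\nabla_{q,k}\cL|^2=(|\dot q|^2+|\dot k|^2)/P$.
The goal of this section is to show that attention approaches its instantaneous optimum while $A$ is still $N^{-1+o(1)}$.

\subsection{Geometry of the head}

The loss is invariant under $(q_n,k_n)\mapsto(tq_n,k_n/t)$. Gradient flow therefore conserves $|k_n|^2-|q_n|^2$, and
\begin{equation}\label{eq:balance}
|k_n|^2=|k_n(0)|^2+|q_n|^2 .
\end{equation}
Let $\kappa_q(\delta)=d_h^{-1}\sum_n|q_n|^2\cos(\omega_n\delta)$, so that $|\kappa_q(\delta)|\le|q|^2/d_h$. Then
\[
\nabla_ql(\delta)\cdot\nabla_ql(\delta')=(\sigma_K^2\kappa+\kappa_q)(\delta-\delta'),\qquad
\nabla_kl(\delta)\cdot\nabla_kl(\delta')=\kappa_q(\delta-\delta').
\]
Write $l_0$ for $l(\delta)$ at $\delta=0$. Since $l$ is linear in $q$, (H3) gives
\begin{equation}\label{eq:lq}
|l|^2\le C|q|^2(1+|q|^2),\qquad l_0^2\le(\sigma_K^2+|q|^2/d_h)|q|^2,\qquad\sum_{|\delta|<L}\kappa(\delta)^2\le C .
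\end{equation}

\subsection{Rescaled equations}

Define
\[
u=LA,\qquad u_{ij}=L\pi_{ij},\qquad x=1+L(D(0)+\rho)/v,\qquad x_1=(\ell+1)^2e^{\sqrt{\ln N}} .
\]
Then $\dot x=u/v$ and $|x(0)|\le C\ell$.
Let $\alpha_1$ be the first time at which $x=x_1$, or $T$ if that comes earlier.
On $[0,\alpha_1]$, Lemma~\ref{lem} gives
\[
U+\int_0^\alpha I=\tO(N^{-2}),\qquad u\le C(|x|+\ell),\qquad 1+LD/v=x+\tO(\eps).
\]
Consequently $|q|\le(TP\int I)^{1/2}=\tO(1)$, and $|l|=\tO(1)$ by \eqref{eq:lq}.

Every row satisfies $|\pi_i|^2\le1/L+LU=\tO(1/N)$.
At most $|l|^2$ offsets have $|l(\delta)|>1$, so they carry mass $\tO(N^{-1/2})$ in every row.
The other offsets contribute $L+O(\sqrt L|l|+|l|^2)$ to the softmax denominator.
Thus every denominator is $L(1+\tO(N^{-1/2}))$, and
\begin{equation}\label{eq:logs}
\ln u_{ij}=l(j-i)+\tO(N^{-1/2}),\qquad \ln u=l_0+\tO(N^{-1/2}).
\end{equation}

Now take vectors $\zeta^i$ of norm $\tO(1)$ in \eqref{eq:force}, and subtract $\Lambda'(1/L)$ from the second argument of the covariance.
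We have $\Lambda'(\pi_{ij})-\Lambda'(1/L)=v\xi_j(1+\tO(N^{-1/2}))$.
The product of the two means in the covariance is $\tO(N^{-1/2})(|\xi|^2+|D|a_i)$, because $\sum_j\xi_j=0$. Therefore
\begin{equation}\label{eq:small}
\frac{L^2}{v}\langle F_i(\zeta^i)\rangle=\Bigl\langle\sum_{j\ne i}\zeta^i_ju_{ij}(u_{ij}-1)-\zeta^i_i\,u(x-u)\Bigr\rangle+\tO(\eps).
\end{equation}
Apply this with $\zeta_j^i=(\sigma_K^2\kappa+2\kappa_q)(j-i)$, whose $\kappa_q$ part has norm $\tO(N^{-1/2})$.
Apply it also with $\zeta^i_j=\ln u_{ij}$, which differs from $l(j-i)$ by a row constant.
With $\lambda=v/\ell^2$, we obtain
\begin{align}
\dot l_0&=\lambda\sigma_K^2[u(x-u)-\mathcal C]+\tO(\eps),&
\mathcal C&:=\Bigl\langle\sum_{j\ne i}\kappa(j-i)u_{ij}(u_{ij}-1)\Bigr\rangle,\label{eq:l0}\\
\tfrac12\tfrac{\dd}{\dd\alpha}|q|^2&=\lambda[l_0u(x-u)-\mathcal B]+\tO(\eps),&
\mathcal B&:=\Bigl\langle\sum_{j\ne i}u_{ij}(u_{ij}-1)\ln u_{ij}\Bigr\rangle\ge0 .\label{eq:q}
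\end{align}
Finally, let $\Gamma=x^2-1+2L^2E/v$. By \eqref{eq:E}, (d) and $U\ge(A-1/L)^2$,
\begin{equation}\label{eq:Gamma}
\Gamma\ge(x-u)^2-\tO(\eps),\qquad \dot\Gamma\le\frac2v\,u(x-u)+\tO(\eps).
\end{equation}
Since $T$ and $\ell$ are $N^{o(1)}$, the errors remain $\tO(\eps)$ after integration in time and division by $\lambda$.

\subsection{The initial delay}

Fix $K_1$ with $K_1\ell\ge\max\{1,|x(0)|\}$, and let $K\ge K_1$ be a constant.
By \eqref{eq:logs}, $l_0(1-u)\le\tO(\eps)$.
Hence \eqref{eq:q} and \eqref{eq:lq} give
\[
\frac{\dd}{\dd\alpha}\sqrt{1+|q|^2}\le C\lambda|x-1|\,\dot x+\tO(\eps).
\]
While $x\le K\ell$, it follows that $|q|,|l|\le C_K$.
Then the softmax denominators are $L+O_K(\sqrt L)$, so $u\asymp_K1$ and $\mathcal C=O_K(1)$.
In particular, $x$ reaches $K\ell$ at a time $\alpha^{K}=O_K(\ell)$.

Put $y=vx/\ell$, so that $\dot y=u/\ell$ and $y(0)=Z_N+v/\ell$.
Equation \eqref{eq:l0} becomes $\dot l_0=\sigma_K^2y\dot y+O_K(\ell^{-2})$.
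Thus $\ln u=\sigma_K^2(y^2-Z_N^2)/2+O_K(1/\ell)$, and
\begin{equation}\label{eq:delay}
\alpha^{K}=\ell\int_{Z_N}^{vK}e^{-\sigma_K^2(y^2-Z_N^2)/2}\,\dd y+O_K(1).
\end{equation}

\subsection{Onset of attention learning}

RoPE raises neighboring logits along with $l_0$, and the term $\mathcal C$ is their reaction.
We control it with a Lyapunov function.
After time $\alpha^{K_1}$ we have $x\ge1$ and $u\le Cx$. Put
\[
h=\max\{l_0+1,0\},\qquad\Phi=\tfrac12\bigl(|q|^2-h^2/\sigma_K^2\bigr),\qquad\beta=(1+\gamma)/2\in(1/2,1).
\]
By \eqref{eq:l0} and \eqref{eq:q},
\[
\dot\Phi/\lambda=(l_0-h)\,u(x-u)-\mathcal B+h\,\mathcal C+\tO(\eps).
\]
The first term is at most $-u(x-u)$. This is an equality if $l_0\ge-1$; otherwise it follows from $u<1\le x$.

For $r\ge0$ and $w=e^t$, we have
\[
r\,w|w-1|\le t\,w(w-1)+r^2e^{2r}.
\]
If $|t|\ge r$, the first term on the right suffices. If $|t|<r$, use $w|w-1|\le|t|e^{2|t|}$.
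Taking $w=u_{ij}$ and $r=h|\kappa(j-i)|$ gives
\[
h\,\mathcal C-\mathcal B\le Ch^2e^{2\gamma h}\le Cu^{2\beta}\le Cx^{2\beta-1}\dot x .
\]
Moreover $\Phi\le C$ at time $\alpha^{K_1}$, and $\Phi\ge-h/\sigma_K^2-o(1)$ throughout by \eqref{eq:lq}.
Integrating from $\alpha^{K_1}$ yields $\int u(x-u)\,\dd\alpha\le C\ell^2(1+h)+Cx^{2\beta}$.
At time $\alpha^{K_1}$, Lemma~\ref{lem} gives $\Gamma\le C\ell^2$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:catch}
(x-u)^2-o(1)\le\Gamma\le C\bigl[\ell^2(1+\ln^+u)+x^{2\beta}\bigr],
\end{equation}
where $C$ does not depend on $K$.

Take $K$ large. For $x\ge K\ell$, \eqref{eq:catch} forces $u\ge x/2$ or $u\ge e^{cx^2/\ell^2}$.
Since $\dd\alpha=v\,\dd x/u$, going from $x=K\ell$ to $x=K(\ell+1)^2$ takes time at most $C\ln(\ell+2)+C\ell e^{-cK^2}$.
Beyond that point $\ell^2\le x$, so \eqref{eq:catch} gives $\Gamma\le Cx^{2\beta}$ and $u=x(1+O(x^{\beta-1}))$.
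Together with \eqref{eq:delay}, this shows that $x$ reaches $x_1$ before time $T$, and that
\begin{equation}\label{eq:alpha1}
\alpha_1=\ell\,\mathcal T(Z_N)+v\ln x_1+O(\ell e^{-cK^2})+O_K(\ln(\ell+2)),\qquad\Gamma(\alpha_1)\le Cx_1^{2\beta}.
\end{equation}

\section{Differential equations for the order parameters}\label{app:track}

\subsection{Distance from the instantaneous optimum}

Fix a small $\eta>0$. After time $\alpha_1$, define $X$ by $\Lambda'(X)=D$, and put
\[
\Delta=E+DX-\Lambda(X),\qquad m_i=\frac{1-a_i}{L-1},\qquad
Q_i=b(a_i,X)+\sum_{j\ne i}b(\pi_{ij},m_i),\qquad Q=\langle Q_i\rangle .
\]
Since $(L-1)\Lambda(m_i)-L\Lambda(1/L)=O((a_i+1/L)/L)$, \eqref{eq:E} gives
\begin{equation}\label{eq:DQ}
\Delta=Q+O\bigl(\eps U+(A+1/L)/L\bigr).
\end{equation}

Let $\eps'=e^{-(1-\beta)\sqrt{\ln N}}$.
At time $\alpha_1$ we have $X=(1+o(1))x_1/L$ and $A^2+U\le CX^2$.
Also $DX-\Lambda(X)=D^2/(2v)+O(D^3)$, so $\Delta\le v(\Gamma+o(1))/(2L^2)$.
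By \eqref{eq:alpha1} and \eqref{eq:DQ}, both $\Delta$ and $Q$ are $O(\eps'X^2)$ at this time.

Consider the maximal interval starting at $\alpha_1$ on which
\begin{equation}\label{eq:boot}
Q\le X^2/\ln^4N,\qquad X\le1-\eta,\qquad\alpha\le T .
\end{equation}
Lemma~\ref{lem} keeps $\rho$ bounded there, so Proposition~\ref{prop} applies.
On this interval $A=X(1+O(\ln^{-2}N))$, $U\le CX^2$ and $\dot D=(1+O(\eps))A$. In particular $X$ increases.
The quantities $\eps$, $L^{-1/2}$, $1/(LX)$ and $1/(PX^2)$ are therefore all $O(\eps')$. Hence
\begin{equation}\label{eq:Ddot}
\Delta=Q+O(\eps'X^2),\qquad\dot\Delta=-I+(X-A)\dot D+O(\eps'X^2).
\end{equation}

\subsection{A test direction}

Move each $q_n$ along the vector
\[
\frac{|k_n(0)|^2}{|k_n|^2}\,\frac{(\Omega(-L)k)_n}{\sigma_K^2\sqrt{d_h}} .
\]
This changes $l(\delta)$ at the rate $\kappa(\delta)$ exactly.
By \eqref{eq:balance} the direction has norm at most $1/\sigma_K$, however far the parameters have moved.
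So $F:=\langle F_i(\kappa(\cdot-i))\rangle$ satisfies $|F|\le C\sqrt{I/P}$.

We claim that under \eqref{eq:boot}, with $\mu=X(1-X)\Lambda''(X)$,
\begin{equation}\label{eq:virial}
F\le\mu(A-X)+(2+CX+C/\ln N)\,Q+C\eps'X^2 .
\end{equation}
The constant $2$ is essential, because the estimate will be integrated over a time of order $\ln L$. It comes from
\begin{equation}\label{eq:concave}
(x-y)(\Lambda'(x)-\Lambda'(y))\le(2+Cy)\,b(x,y),\qquad x,y\in[0,1].
\end{equation}
For $x\ge y$, this is the trapezoid inequality for the concave function $\Lambda'$.
For $x<y$, it holds because $\Lambda''$ varies by a factor at most $1+Cy$ on $[0,y]$.

To prove \eqref{eq:virial}, fix a row and write $a=a_i$, $m=m_i$, $\pi_j=\pi_{ij}$ and $\kappa_j=\kappa(j-i)$.
Let $H_j=\Lambda'(\pi_j)-\Lambda'(m)-D\mathbf 1_{j=i}$ and $\chi=\sum_{j\ne i}\kappa_j\pi_j$.
The error in \eqref{eq:force} averages to $O(\eps'X^2)$. The covariance there equals
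\[
a(1-a)H_i+\sum_{j\ne i}\kappa_j\pi_jH_j-a\sum_{j\ne i}\pi_jH_j-\chi\Bigl(aH_i+\sum_{j\ne i}\pi_jH_j\Bigr).
\]

\emph{First term.}
Use $\Lambda'(m)\ge0$, split the factor $a$ as $(a-X)+X$, and apply \eqref{eq:concave} and Taylor's theorem to the two parts.
The term is at most $\mu(a-X)+(2+CX)b(a,X)$.

\emph{Second term.}
Split $\pi_j=(\pi_j-m)+m$.
By \eqref{eq:concave}, $\kappa_j\le\gamma<1$ and Cauchy--Schwarz, the term is at most $2\sum_{j\ne i}b(\pi_j,m)+C\sqrt{Q_i}/L$.

\emph{Third term.}
The sum $\sum_{j\ne i}H_j$ is $O(\sum_{j\ne i}(\pi_j-m)^2)$, because its linear part vanishes.
The same splitting then gives $0\le\sum_{j\ne i}\pi_jH_j\le CQ_i$. So the term is nonpositive.

\emph{Fourth term.}
It is at most $C|\chi|(Q_i+X\sqrt{Q_i}+a/L)$. We use two bounds, valid in every row:
\begin{equation}\label{eq:chi}
|\chi|\le C(\sqrt{Q_i}+L^{-1/2}),\qquad|\chi|\le C/\ln N .
\end{equation}
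The first is Cauchy--Schwarz.
If $X\le L^{-1/2}\ln N$, it implies the second, because $Q_i\le LQ\le\ln^{-2}N$.

Otherwise choose a row $i'\in(L/4,3L/4]$ with $Q_{i'}\le3Q$, so that $a_{i'}\ge X/2$.
Each offset $0<|\delta|\le L/4$ that occurs in row $i$ also occurs in row $i'$, and
\[
\pi_{i,i+\delta}=a_i\,\pi_{i',i'+\delta}/a_{i'}\le2\pi_{i',i'+\delta}/X .
\]
These offsets contribute at most $C(\sqrt Q+L^{-1/2})/X\le C/\ln N$ to $|\chi|$.
The remaining offsets contribute at most $C/\ln N$ by \eqref{eq:kernel}. This proves \eqref{eq:chi}.

The fourth term is therefore at most $C[Q_i/\ln N+XQ_i+X\sqrt{Q_i/L}+a/L]$.
Adding the four bounds and averaging over rows proves \eqref{eq:virial}.

\subsection{Attention follows the logic module}

Let $t=\ln X$. Then $\dot t\asymp1$ and $\dot D/\mu=\dot t/(1-X)$.
Use \eqref{eq:virial} to bound $X-A$ in \eqref{eq:Ddot}, and note that $-I+C_\eta\sqrt{I/P}\le C_\eta/P$. This gives
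\[
\frac{\dd\Delta}{\dd t}\le\Bigl(2+C_\eta X+\frac{C_\eta}{\ln N}\Bigr)\Delta+C_\eta\eps'X^2 .
\]
The variable $t$ ranges over an interval of length at most $\ln L$, and $\int X\,\dd t\le1$.
Gr\"onwall's inequality for $\Delta/X^2$ yields $Q/X^2\le C_\eta\eps'\ln N=o(\ln^{-4}N)$.
So the first condition in \eqref{eq:boot} never becomes an equality, and
\begin{equation}\label{eq:slow}
\dd\alpha=\bigl(1+O(\ln^{-2}N)\bigr)\frac{\Lambda''(X)}{X}\,\dd X .
\end{equation}
Thus $X$ reaches $1-\eta$ at a time $\alpha_\eta=\alpha_1+v\ln(L/x_1)+O(1)=o(T)$.

\subsection{Saturation}

Let $a_\circ=1-2\eta$ and $\Psi=E+a_\circ D-\Lambda(a_\circ)$.
At time $\alpha_\eta$ we have $A>a_\circ$ and $\Psi=\Delta-b(a_\circ,1-\eta)\le-c\eta^2$.
While $A\ge a_\circ$, \eqref{eq:E} gives
\[
\dot\Psi\le(a_\circ-A)\dot D+O(\eps)\le O(\eps).
\]
If $A$ returned to $a_\circ$, then \eqref{eq:E} and Jensen's inequality would give $\Psi\ge-o(1)$.
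Hence $A>1-2\eta$ for any fixed duration after $\alpha_\eta$, with $C_0$ chosen to cover that duration.

\subsection{Proof of Theorems~\ref{thm:curve} and \ref{thm:time}}

By (a) and Lemma~\ref{lem}, both $R$ and $D$ equal $\rho+o(1)$ uniformly. Hence $S=o(1)$. There are three time ranges.
\begin{itemize}
\item Before $\alpha_1$, all of $A$, $R$ and $E$ are $o(1)$.
\item On $[\alpha_1,\alpha_\eta]$, we have $A=X+o(1)$, $R=\Lambda'(X)+o(1)$ and $E=\Lambda(X)-X\Lambda'(X)+o(1)$, where $X$ obeys \eqref{eq:slow}.
\item For a fixed duration after $\alpha_\eta$, we have $\dot\rho=A\in[1-2\eta,1]$, and $E=\Lambda(A)-AR+O(\eta)+o(1)$ by \eqref{eq:E}.
\end{itemize}
In particular $\alpha_*=\alpha_\eta+O(\eta)+o(1)$.
Letting $N\to\infty$ and then $\eta\to0$ gives \eqref{eq:curve} and the limit of $E$.

It remains to evaluate $G(\bar\pi)$ in \eqref{eq:split}.
By sub-Gaussian concentration and (a), the entries of $d^{-1}\sum_gM_g$ are $O(\eps)$ with high probability.
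Let $w_j\ge0$ be any weights with $\sum_jw_j\le1$. Hoeffding's inequality over the actions gives
\begin{equation}\label{eq:bg}
\Bigl\|\sum_jw_jM_{g_j}e_s\Bigr\|_\infty\le C\eps+Cb_N\sqrt{\ln N}\,|w|
\end{equation}
for all but a fraction $1/N$ of inputs.
The left side is at most $2b_N$ on every input.
Taking $w=\bar\pi$ shows that $G(\bar\pi)=\ln N+o(1)$. This proves Theorem~\ref{thm:curve}.

Combining the estimate for $\alpha_\eta$ with \eqref{eq:alpha1} gives, for every large $K$,
\[
\alpha_*=v\ln L+\ell\,\mathcal T(Z_N)+O(\ell e^{-cK^2})+O_K(\ln(\ell+2)).
\]
For bounded $\ell$ this is Theorem~\ref{thm:time}(i).
For (ii), divide by $\ell$ and let $N$, $K$ and $K_0$ tend to infinity in that order. \qed

\section{Derivation of the accuracies}

We prove Corollary~\ref{cor}.
At time $\alpha_*+\tau$, all but $o(L)$ rows satisfy
\begin{equation}\label{eq:logits}
z=A_\infty\bigl(M_{g_i}(0)e_s+R_\infty e_{\sigma_{g_i}(s)}\bigr)+o(1)
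\end{equation}
entrywise, on all but a vanishing fraction of inputs.
For $\tau<0$, this follows from (a), \eqref{eq:bg} and $Q\le\ln^{-4}N$.
For $\tau\ge0$, it follows from (a), $A\to1$ and the boundedness of the entries.

With high probability, the largest incorrect entry of every initial column is $1-o(1)$.
Also, uniformly in $s$, the empirical law over $g$ of the correct entries $[M_g(0)]_{\sigma_g(s),s}$ tends to $\nu$.
Up to a vanishing margin, the prediction from \eqref{eq:logits} is correct exactly when this entry exceeds $1-R_\infty$. This proves (i).

If $R_\infty<2$, choose any fixed number $J$ of rows that satisfy \eqref{eq:logits}.
The action $g_i$ is independent of $s_0,g_1,\dots,g_{i-1}$.
Along the true trajectory, each of these steps thus has conditional probability at least $c$ of a correct entry below $1-R_\infty-c$.
The fraction of error-free rollouts is at most $(1-c)^J+o(1)$, which proves (ii).

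If $R_\infty>2$, then by (a) any row with $a_i\ge1-c$ is correct on every input.
Since $A\to1$, there are rows $i'\le\eta L$ and $i''\ge(1-\eta)L$ with $a_{i'},a_{i''}\to1$.
For $i'\le i\le i''$, every offset of row $i$ occurs in row $i'$ or in row $i''$. Hence
\[
1/a_i-1\le(1/a_{i'}-1)+(1/a_{i''}-1)\to0 .
\]
If all frequencies are multiples of $2\pi/L$, then $l$ is $L$-periodic and $a_i=A$ for every $i$. This proves (iii). \qed

\section{Admissible RoPE frequencies}\label{app:rope}

Let the key entries be i.i.d.\ from a fixed bounded centered law with positive variance, and let $d_h\ge cL$.
We verify \eqref{eq:kernel}, with high probability, in two cases:
\begin{itemize}
\item the power law $\omega_n=\omega_1\Theta^{-2(n-1)/d_h}$, with fixed $\Theta>1$ and $\omega_1\in(0,2\pi]$;
\item the linear schedule $\omega_n=2\pi n/L$, with $d_h=2L$.
\end{itemize}

The large sieve \cite{sieve} states that if the $\omega_n/2\pi$ are $\vartheta$-separated modulo one and $\delta$ runs over $H$ consecutive integers, then
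\[
\sum_n\Bigl|\sum_\delta c_\delta e^{\mathrm i\omega_n\delta}\Bigr|^2\le(H+\vartheta^{-1})\sum_\delta|c_\delta|^2 .
\]
In both cases $\vartheta\ge c/d_h$, and with high probability $|k_n(0)|^2/|k(0)|^2\le C/d_h$ for all $n$.
This gives the operator norm bound.

By Hoeffding's inequality, uniformly in $|\delta|<L$,
\[
\kappa(\delta)=\frac2{d_h}\sum_n\cos(\omega_n\delta)+O\bigl(\sqrt{\ln N/d_h}\bigr).
\]
For the linear schedule the sum vanishes when $0<|\delta|<L$.

For the power law we use van der Corput's test \cite[Theorem 2.2]{vdc}: if $|f''|\asymp\vartheta$ on an interval of length $H$, then $|\sum_ne^{\mathrm if(n)}|\le C(H\vartheta^{1/2}+\vartheta^{-1/2})$.
With $f(n)=\omega_n\delta$ and $\vartheta=|\delta|/d_h^2$, the cosine average is $O(|\delta|^{-1/2})$ for $0<|\delta|<L$.
For each fixed $\delta\ne0$, it tends to $\int_0^1\cos(\delta\omega_1\Theta^{-t})\,\dd t$, whose absolute value is less than one.
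These two facts give the remaining bounds in \eqref{eq:kernel}. \qed

\end{document}
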